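\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Counting Stationary Apportionment Sequences:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary divisor method awards seats one at a time, in an order that depends on a cutpoint $c\in[0,1]$. For positive integer votes $p_1\ge\cdots\ge p_n$, with ties going to the party of smallest index, Jones, Ohlinger, and Wilson determined which cutpoints give the same sequence and counted the sequences. We prove their theorem directly for every $n$, using one inequality and B\'ezout's identity. The sequence determines, and is determined by, the integers $\lfloor c(p_i-p_j)/\gcd(p_i,p_j)\rfloor$ for $i<j$. This gives their inclusion--exclusion formula and an equivalent sum of values of Euler's totient. The same inequality yields their two-party formulas and their lifting procedure, as well as a corrected test for whether a periodic sequence comes from a stationary method.
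\end{abstract}

\section{Introduction}

A divisor method decides how many seats each party receives, and it also puts those seats in order. The order matters when the seats are not interchangeable. In Northern Ireland and in Danish local government, for instance, it determines when each party chooses an executive post \cite{OGE}. In just-in-time manufacturing, the same orders serve as production schedules \cite{BR,K}.

The stationary divisor methods form a family indexed by a cutpoint $c\in[0,1]$, running from Adams ($c=0$) through Sainte-Lagu\"e ($c=1/2$) to D'Hondt ($c=1$). Fix positive integer votes $p_1\ge\cdots\ge p_n$ and break ties by smallest index. The main result of Jones, Ohlinger, and Wilson \cite[Theorems 4 and 8, Corollary 5]{JOW} describes how the infinite sequence of awards varies with $c$. It changes exactly when $c$ reaches a multiple of
\[
\frac{\gcd(p_i,p_j)}{p_i-p_j}
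\]
for some pair with $p_i>p_j$, and inclusion--exclusion then counts the sequences.

Their proof begins with two parties. It establishes periodicity, cuts a period into runs, computes the run lengths, and locates the longer runs. It then follows these locations as $c$ varies, separating neighboring intervals of cutpoints by a congruence and distant ones by a lexicographic ordering. A lifting algorithm carries the result to $n$ parties. Our proof needs none of these steps. We compare an arbitrary seat of one party with an arbitrary seat of another. Each comparison asks whether a certain integer is at most $c(p_i-p_j)/\gcd(p_i,p_j)$, and by B\'ezout's identity every integer occurs. The sequence therefore records exactly the integer parts of these numbers.

The description of divisor methods from which we start is well known. Cheng and Eppstein \cite{CE} compute apportionments by selecting from a union of arithmetic progressions. Cembrano et al.\ \cite[Section 3.1]{CCSTV} regard the terms $(a+c)/p_i$ of these progressions as lines in the variable $c$, and use one level of the line arrangement to bound the number of outcomes at a fixed house size. In their language, we find the cutpoints at which any two of the lines cross. Our comparison inequality appears, for neighboring seats, in \cite[inequality (6)]{JOW}. The simplification comes from applying it to all pairs of seats, so that one never has to find out which seats are neighbors.

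These sequences have also been studied from other directions. Li \cite{Li} relates Webster's method to partitions of the positive integers. Conze, Janson, and \"Oberg \cite[Section 12]{CJO} treat linear divisor methods as a dynamical system in which the parameter selects the starting point. The two-party floor formula below is a form of the classical description of mechanical words of rational slope; see \cite[Chapter 2]{Lo} and \cite{BoR}. No result from these works, or from \cite{JOW}, is assumed in our proofs.

Section~\ref{sec:prelim} proves the comparison inequality and applies it to bias and periodicity. Section~\ref{sec:two} gives the two-party sequences explicitly. Section~\ref{sec:many} contains the main theorem, followed by lifting and recognition, and Section~\ref{sec:end} concludes. An appendix shows that two recognition statements in \cite{JOW} need additional conditions; their count is unaffected. \emph{The main theorem, Theorem~\ref{thm:main}, depends only on Lemma~\ref{lem:compare}}, and the reader may pass directly from one to the other.

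\section{Awarding Seats in Sequence}\label{sec:prelim}

We begin with data used in \cite{JOW}.

\begin{example}\label{ex:NI}
The four largest parties elected to the Northern Ireland Assembly in 2022 had strengths $\mathbf p=(27,25,17,9)$. D'Hondt's method sorts the positive multiples of the numbers $1/p_i$:
\[
\frac1{27}<\frac1{25}<\frac1{17}<\frac2{27}<\frac2{25}<\frac3{27}=\frac19<\frac2{17}<\cdots.
\]
If the larger party wins the tie, the sequence begins $1,2,3,1,2,1,4,3$. For a general cutpoint, the numerators $1,2,3,\ldots$ become $c,1+c,2+c,\ldots$. Thus party 1 gets its second seat before party 4 gets its first exactly when $(1+c)/27\le c/9$, that is, when $c\ge1/2$. We can decide this without knowing the position of either seat.
\end{example}

Throughout, $n\ge2$, the vote vector $\mathbf p=(p_1,\ldots,p_n)$ consists of integers $p_1\ge\cdots\ge p_n\ge1$, and all cutpoints lie in $[0,1]$.

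\begin{definition}\label{def:method}
The \emph{stationary divisor method with cutpoint $c$} starts with no seats awarded. When each party $i$ holds $a_i$ seats, the next seat goes to the party of smallest index among those minimizing $(a_i+c)/p_i$. The infinite sequence of recipients is the \emph{apportionment sequence} $S_c=S_c(\mathbf p)$.
\end{definition}

This is the usual rule of maximizing $p_i/(a_i+c)$, and it agrees with the conventions of \cite{JOW} on ties and on division by zero. Rescaling $\mathbf p$ does not change $S_c$.

In any sequence of parties, we call the $(a+1)$st occurrence of $i$ the \emph{seat} $(i,a)$, where $a\ge0$.

\begin{lemma}\label{lem:compare}
Every seat $(i,a)$ occurs in $S_c$. For $i<j$ and $a,b\ge0$,
\begin{equation}\label{eq:compare}
(i,a)\text{ precedes }(j,b)\text{ in }S_c
\quad\Longleftrightarrow\quad
ap_j-bp_i\le c\,(p_i-p_j).
\end{equation}
The outcomes of these comparisons determine $S_c$.
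\end{lemma}

\begin{proof}
Give $(i,a)$ the \emph{time} $(a+c)/p_i$. Only finitely many seats have times below any given bound, so we can list all seats by increasing time, breaking ties by party index. Each party's times increase with $a$. Hence, at each step, the first unawarded seat on the list is one of the seats $(i,a_i)$, and it is the one that Definition~\ref{def:method} selects. So $S_c$ follows the list. For $i<j$, then, $(i,a)$ precedes $(j,b)$ exactly when $(a+c)/p_i\le(b+c)/p_j$, which is \eqref{eq:compare}. Finally, the position of $(i,a)$ is $a+1$ plus the number of seats of other parties that precede it.
\end{proof}

The list also explains the relation between Adams and D'Hondt found in \cite[Theorem 1]{JOW}. At $c=0$ the seats $(i,0)$ come first, and $(i,a+1)$ has the time that $(i,a)$ has at $c=1$. Hence $S_0$ is $1,2,\ldots,n$ followed by $S_1$.

\subsection{Bias}

Raising the cutpoint is known to favor larger parties \cite{BY,MOP}. The next proposition is the sequential form of this fact \cite[Proposition 2]{JOW}.

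\begin{proposition}
If $c<c'$, then $S_{c'}\le S_c$ in lexicographic order.
\end{proposition}

\begin{proof}
Suppose that, at their first difference, $S_c$ awards $(i,a)$ and $S_{c'}$ awards $(j,b)$. Then $(i,a)$ precedes $(j,b)$ in $S_c$ but not in $S_{c'}$. This is impossible if $i<j$, since the right side of the inequality in \eqref{eq:compare} is nondecreasing in $c$. So $j<i$.
\end{proof}

\subsection{Periodicity}

With integer votes the sequence repeats \cite{K}; see also \cite{BR} and \cite[Theorem 2]{JOW}.

\begin{proposition}\label{prop:period}
Let $g=\gcd(p_1,\ldots,p_n)$. The sequence $S_c$ has least period $P=(p_1+\cdots+p_n)/g$, and party $i$ occurs $p_i/g$ times in each period.
\end{proposition}

\begin{proof}
Rescale so that $g=1$. If $a<p_i$ and $b\ge p_j$, then
\[
\frac{b+c}{p_j}-\frac{a+c}{p_i}\ge\frac{c}{p_j}+\frac{1-c}{p_i}>0.
\]
So the $P$ seats $(i,a)$ with $a<p_i$ come first. The map $(i,a)\mapsto(i,a+p_i)$ adds $1$ to every time, and therefore carries the whole list, in order, onto the remaining seats. Thus $P$ is a period and party $i$ has frequency $p_i/P$. For any period $Q$, every $Qp_i/P$ is then an integer. Since $g=1$, it follows that $P$ divides $Q$.
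\end{proof}

\section{Sequences for Two Parties}\label{sec:two}

Let $n=2$ and $p_1>p_2$, and rescale so that the votes are relatively prime. By Proposition~\ref{prop:period}, the sequence repeats a block
\begin{equation}\label{eq:block}
1^{k_1}\,2\,1^{k_2}\,2\cdots1^{k_{p_2}}\,2\,1^{p_1-K_{p_2}},
\qquad K_r=k_1+\cdots+k_r,
\end{equation}
where $1^k$ is a run of $k\ge0$ ones. Our count does not use the run lengths, but the formulas for them in \cite[Theorem 3 and Corollary 2]{JOW} can be read from Lemma~\ref{lem:compare}.

\begin{proposition}\label{prop:runs}
Let $p_1>p_2$ be relatively prime and put $\ell=\lfloor c(p_1-p_2)\rfloor$. Then
\begin{equation}\label{eq:K}
K_r=1+\left\lfloor\frac{(r-1)p_1+\ell}{p_2}\right\rfloor
\qquad(1\le r\le p_2).
\end{equation}
Write $p_1=up_2+v$ and $\ell=\nu p_2+\ell'$ with integer quotients and $0\le v,\ell'<p_2$. Then $k_1=\nu+1$, and for $2\le r\le p_2$,
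\[
k_r=\begin{cases}
u+1&\text{if }r=1+\lceil(tp_2-\ell')/v\rceil\text{ for some }t\in\{1,\ldots,v\},\\
u&\text{otherwise.}
\end{cases}
\]
\end{proposition}

\begin{proof}
By \eqref{eq:compare}, $K_r$ counts the integers $a\ge0$ with $ap_2\le(r-1)p_1+\ell$. This gives \eqref{eq:K} and the value of $k_1$. Now let $2\le r\le p_2$, so that $v\ge1$ by coprimality. Subtracting consecutive values of \eqref{eq:K} shows that $k_r-u$ counts the integers $t$ with
\[
(r-2)v+\ell'<tp_2\le(r-1)v+\ell'.
\]
There is at most one, since $v<p_2$. Any such $t$ satisfies $0<tp_2<(v+1)p_2$, and the displayed inequalities say that $r-1=\lceil(tp_2-\ell')/v\rceil$.
\end{proof}

\begin{example}
For $\mathbf p=(16,7)$ and $c=2/3$, we have $u=v=2$, $\nu=0$, and $\ell'=6$. The longer runs occur at $r=2$ and $r=5$, so the block is
$1\,2\,1^3\,2\,1^2\,2\,1^2\,2\,1^3\,2\,1^2\,2\,1^2\,2\,1$.
\end{example}

\section{Sequences for Any Number of Parties}\label{sec:many}

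\subsection{Classifying and counting the sequences}

For $i<j$, put
\[
m_{ij}=\frac{p_i-p_j}{\gcd(p_i,p_j)}.
\]
Let $M$ be the set of pairs $e=(i,j)$ with $p_i>p_j$, and define
\[
A_e=\Bigl\{0,\frac1{m_e},\ldots,\frac{m_e-1}{m_e}\Bigr\},
\qquad A=\bigcup_{e\in M}A_e.
\]
Let $D$ be the set of positive integers that divide $m_e$ for at least one $e\in M$, and let $\varphi$ be Euler's totient function.

\begin{theorem}\label{thm:main}
Let $p_1\ge\cdots\ge p_n$ be positive integers, with ties broken by smallest index.
\begin{enumerate}
\item For $c,c'\in[0,1]$, we have $S_c=S_{c'}$ if and only if $\lfloor cm_{ij}\rfloor=\lfloor c'm_{ij}\rfloor$ for all $i<j$.
\item If the votes are not all equal and $0=c_1<\cdots<c_s$ are the elements of $A$, then $S_c$ is constant on each of
\[
[c_1,c_2),\ \ldots,\ [c_{s-1},c_s),\ [c_s,1),\ \{1\},
\]
and different sets give different sequences.
\item The number of distinct sequences $S_c$ with $c\in[0,1]$ is
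\begin{equation}\label{eq:count}
1+|A|
=1+\sum_{\emptyset\ne I\subseteq M}(-1)^{|I|+1}\gcd(m_e:e\in I)
=1+\sum_{d\in D}\varphi(d).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Divide the inequality in \eqref{eq:compare} by $\gcd(p_i,p_j)$. Its left side remains an integer, so for $i<j$,
\[
(i,a)\text{ precedes }(j,b)\text{ in }S_c
\quad\Longleftrightarrow\quad
\frac{ap_j-bp_i}{\gcd(p_i,p_j)}\le\lfloor cm_{ij}\rfloor.
\]
Equal floors therefore give equal sequences. Conversely, the fraction takes every integer value as $a,b$ range over the nonnegative integers. Indeed, B\'ezout's identity gives a solution in integers, and adding a large multiple of $(p_i,p_j)$ to $(a,b)$ makes it nonnegative without changing the fraction. If $\lfloor cm_{ij}\rfloor\ne\lfloor c'm_{ij}\rfloor$, choose $a,b$ so that the fraction equals the larger floor. Then $S_c$ and $S_{c'}$ put $(i,a)$ and $(j,b)$ in opposite orders. This proves part 1.

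For $c<c'$ and $e\in M$, the floors $\lfloor cm_e\rfloor$ and $\lfloor c'm_e\rfloor$ differ exactly when $(c,c']$ meets $A_e\cup\{1\}$. Pairs outside $M$ have $m_{ij}=0$. Part 2 follows, and so does the count $1+|A|$. (If all votes are equal, there is one sequence and $A$ is empty.)

Finally, a rational number in $[0,1)$ lies in $A_e$ exactly when its reduced denominator divides $m_e$. Hence $\bigcap_{e\in I}A_e$ has $\gcd(m_e:e\in I)$ elements, and inclusion--exclusion gives the first sum in \eqref{eq:count}. Grouping the elements of $A$ by reduced denominator gives the second.
\end{proof}

The last step is the familiar argument for Gauss's identity $\sum_{d\mid m}\varphi(d)=m$. For two parties with relatively prime votes $p_1>p_2$, the theorem gives the $p_1-p_2$ intervals of \cite[Theorem 4]{JOW} and the additional sequence at $c=1$. The first sum in \eqref{eq:count} is \cite[Theorem 8]{JOW}. Repeating a vote total does not change $A$, which is \cite[Corollary 5]{JOW}.

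\begin{example}
For $\mathbf p=(25,17,13,5)$, also considered in \cite{JOW}, the $m_{ij}$ take the values $4$, $8$, and $12$. Thus $D=\{1,2,3,4,6,8,12\}$, and there are $1+(1+1+2+2+2+4+4)=17$ sequences.
\end{example}

\subsection{Lifting and recognition}

The full sequence can be assembled from the two-party sequences by the procedure of \cite[Theorem 6]{JOW}.

\begin{proposition}
Fix $c$. For each pair $i<j$, write down the sequence with cutpoint $c$ for votes $(p_i,p_j)$, using the labels $i$ and $j$. Repeatedly output a party that heads all $n-1$ of its sequences, and delete those $n-1$ heads. At every step there is exactly one such party, and the output is $S_c(\mathbf p)$.
\end{proposition}

\begin{proof}
Condition \eqref{eq:compare} involves only parties $i$ and $j$, so their sequence is obtained from $S_c(\mathbf p)$ by deleting all other parties. The first party of $S_c(\mathbf p)$ therefore heads all its sequences, while any other party fails to head the sequence it shares with that one. Deleting the heads leaves the two-party subsequences of the rest of $S_c(\mathbf p)$, and the argument repeats.
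\end{proof}

We can also decide whether a given periodic sequence comes from a stationary method, and recover all its cutpoints. Let $W$ be a finite word in which party $i$ occurs $q_i$ times, where $q_1\ge\cdots\ge q_n\ge1$. For $i<j$ and $0\le b<q_j$, let $N_{ij}(b)$ be the number of occurrences of $i$ before the seat $(j,b)$ in $W$, and put
\[
E_{ij}(b)=q_jN_{ij}(b)-bq_i.
\]

\begin{theorem}\label{thm:recognize}
The sequence $WWW\cdots$ equals $S_c(\mathbf p)$ if and only if $\mathbf p$ is proportional to $\mathbf q=(q_1,\ldots,q_n)$ and
\begin{equation}\label{eq:recognize}
E_{ij}(b)-q_j\le c\,(q_i-q_j)<E_{ij}(b)
\qquad\text{for all }i<j\text{ and }0\le b<q_j.
\end{equation}
In particular, it comes from a stationary method exactly when these inequalities have a common solution $c\in[0,1]$.
\end{theorem}

\begin{proof}
The frequencies in Proposition~\ref{prop:period} force proportionality, so we may take $\mathbf p=\mathbf q$. By the same proposition, $S_c(\mathbf q)$ repeats a word $W'$ with $q_i$ occurrences of each $i$. The numbers $N_{ij}(b)$ determine such a word, because $(i,a)$ precedes $(j,b)$ exactly when $a<N_{ij}(b)$. By \eqref{eq:compare}, the corresponding number for $W'$ is
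\[
1+\left\lfloor\frac{bq_i+c(q_i-q_j)}{q_j}\right\rfloor.
\]
These numbers all agree with those for $W$ exactly when \eqref{eq:recognize} holds.
\end{proof}

\section{Conclusion}\label{sec:end}

For the Northern Ireland data of Example~\ref{ex:NI}, the six numbers $m_{ij}$ are $2,10,2,8,16,8$. Each divides $10$ or $16$, so the infinite sequence carries exactly the information in $\lfloor10c\rfloor$ and $\lfloor16c\rfloor$. There are $1+10+16-2=25$ sequences, as found in \cite{JOW}.

The count is simple because every comparison of two seats is eventually visible in the infinite sequence. At a fixed house size, a change in the order affects the apportionment only if it moves a seat across the boundary of the house. Deciding which changes do so leads to the harder geometric problem studied in \cite{CCSTV}.

\section*{Appendix}

Theorem~\ref{thm:recognize} takes the place of the recognition criteria in \cite[Proposition 5(1) and Theorem 7]{JOW}. We show here that those criteria, as stated, are not sufficient.

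\medskip
\noindent\textbf{Two parties.}
For relatively prime $p_1>p_2$, the conditions placed on the block \eqref{eq:block} in \cite[Proposition 5(1)]{JOW} are $1\le k_1\le\lfloor p_1/p_2\rfloor$ and
\begin{equation}\label{eq:balance}
\left\lfloor\frac{(s-r)p_1}{p_2}\right\rfloor\le K_s-K_r\le
\left\lfloor\frac{(s-r)p_1}{p_2}\right\rfloor+1
\qquad(1\le r<s\le p_2).
\end{equation}
For $\mathbf p=(4,3)$, the block $1211212$ has $(k_1,k_2,k_3)=(1,2,1)$ and satisfies them. But $(1,2)$ precedes $(2,1)$ in this block, so \eqref{eq:compare} would require $c\ge2$.

To repair the criterion, put $E_r=p_2K_r-(r-1)p_1$ for $1\le r\le p_2$. By Theorem~\ref{thm:recognize}, the block arises exactly when $[0,p_1-p_2]$ and all the intervals $[E_r-p_2,E_r)$ have a common point. Comparing left and right endpoints, this means
\[
|E_s-E_r|<p_2\quad\text{and}\quad0<E_r\le p_1
\qquad\text{for all }r,s.
\]
The first condition is \eqref{eq:balance}, since $(s-r)p_1/p_2$ is not an integer when $0<s-r<p_2$. The second, at $r=1$, is the stated condition on $k_1$. Imposing it for every $r$ makes the criterion correct.

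\medskip
\noindent\textbf{More parties.}
The criterion in \cite[Theorem 7]{JOW} tests each pair of parties separately. Take $W=121231$, so that $\mathbf q=(3,2,1)$. Its two-party subwords $12121$, $1131$, and $223$ are generated by the cutpoints $0$, $1/2$, and $1$, respectively. Each therefore passes even the repaired two-party test. However, $(2,1)$ precedes $(3,0)$ in $W$, which by \eqref{eq:compare} requires $c\ge1$, while $(3,0)$ precedes $(1,2)$, which requires $c<1$. The pairs must share a cutpoint, as Theorem~\ref{thm:recognize} demands.

\begin{thebibliography}{99}

\bibitem{BR}
M.~Balinski and V.~Ram\'irez, Parametric methods of apportionment, rounding and production, \emph{Math. Social Sci.} \textbf{37} (1999), 107--122.

\bibitem{BY}
M.~L. Balinski and H.~P. Young, \emph{Fair Representation: Meeting the Ideal of One Man, One Vote}, 2nd ed., Brookings Institution Press, 2001.

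\bibitem{BoR}
J.-P. Borel and C.~Reutenauer, On Christoffel classes, \emph{RAIRO Theor. Inform. Appl.} \textbf{40} (2006), 15--27.

\bibitem{CCSTV}
J.~Cembrano, J.~Correa, U.~Schmidt-Kraepelin, A.~Tsigonias-Dimitriadis, and V.~Verdugo, New combinatorial insights for monotone apportionment, arXiv:2410.23869 (2024).

\bibitem{CE}
Z.~Cheng and D.~Eppstein, Linear-time algorithms for proportional apportionment, arXiv:1409.2603 (2014).

\bibitem{CJO}
J.-P. Conze, S.~Janson, and A.~\"Oberg, Frege's election method: discrepancy, invariant polygons and Farey geometry, arXiv:2611.13996 (2026).

\bibitem{JOW}
M.~A. Jones, B.~Ohlinger, and J.~Wilson, Sequential apportionments from stationary divisor methods, arXiv:2512.20686 (2025).

\bibitem{K}
W.~Kubiak, \emph{Proportional Optimization and Fairness}, Springer, 2009.

\bibitem{Li}
X.~Li, Webster sequences, apportionment problems, and just-in-time sequencing, arXiv:2006.16237 (2020).

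\bibitem{Lo}
M.~Lothaire, \emph{Algebraic Combinatorics on Words}, Cambridge University Press, 2002.

\bibitem{MOP}
A.~W. Marshall, I.~Olkin, and F.~Pukelsheim, A majorization comparison of apportionment methods in proportional representation, \emph{Soc. Choice Welf.} \textbf{19} (2002), 885--900.

\bibitem{OGE}
B.~O'Leary, B.~Grofman, and J.~Elklit, Divisor methods for sequential portfolio allocation in multi-party executive bodies: evidence from Northern Ireland and Denmark, \emph{Amer. J. Polit. Sci.} \textbf{49} (2005), 198--211.

\end{thebibliography}

\end{document}
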